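# A Short Derivation of the Variance of Causal Effect Estimators for Binary V-structures

Claude

*Autonomous unpublished manuscript*

## Abstract

When several sets of covariates identify the same causal effect, the choice among them still affects precision. For a v-structure of binary variables, Kuipers and Moffa computed the variances of the adjusted and unadjusted estimators at sample size $N$, and found that their ranking reverses at an edge strength of order $N^{-1/2}$. We give a short, self-contained proof of these results. One conditioning step covers both estimators. A single counting identity then supplies their exact variances and, through a geometric series, the second-order expansions. The remainders are uniform in the edge strength and locate the reversal to within $O(N^{-1})$. The variance calculation applies unchanged to any adjustment set with finitely many states.

**Keywords:** Causality; Covariate Adjustment; Post-stratification; Bayesian Networks.

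## 1. Introduction

A causal directed acyclic graph (DAG) tells us which covariates we may adjust for when estimating the effect of an exposure $X$ on an outcome $Y$ (Pearl, 1995). There are often several valid choices, and the graph alone identifies one with the smallest leading-order variance (Henckel et al., 2022; Rotnitzky and Smucler, 2020).

Kuipers and Moffa (2022) showed that the graph no longer suffices at the next order. In the binary v-structure

$$X\longrightarrow Y\longleftarrow Z$$

they compared the estimator $R$ from raw conditionals, which ignores $Z$, with the estimator $M$ from marginalisation, which adjusts for it. Their main result consists of formulae for the two variances, the expansions of these to second order, and a threshold $C^*$ for the strength of $Z\to Y$ below which $R$ is the more precise. They later studied combinations of the two estimators (Kuipers and Moffa, 2025). Related questions for regression adjustment are treated by Rutsch et al. (2025) and Kelley and Wager (2026).

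The original derivation applies differential and integral operators to a separate generating function for each estimator. For $M$ this involves ten auxiliary variables, four variances and six covariances. The threshold then comes from three expansions of hypergeometric functions, which are stated without proof.

The closest alternative lies in the literature on post-stratification, where conditioning on the cell sizes is standard. Miratrix et al. (2013) and Colnet et al. (2022) express finite-sample variances through expected ratios or reciprocals of these sizes, which they then bound. The former also point out that poorly chosen strata can cost precision. Finding $C^*$, however, requires the exact second-order coefficient. For this one could import an expansion of inverse binomial moments (Stephan, 1945; Marciniak and Wesołowski, 1999; Žnidarič, 2005), as Cochran (1977) does for a survey mean with known stratum weights.

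We keep the conditioning step, and observe that one counting identity does both of the remaining jobs: it evaluates the expected ratios, and it gives their asymptotics. The identity is the familiar size-bias property of multinomial counts. The recurrence it produces goes back to Grab and Savage (1954), and the expansion in Equation (10) below is classical. Our contribution is the resulting short proof, which relies on no result beyond the law of total variance. The variances are in Equations (4) and (7), their expansions in Equations (12) and (13), and the threshold in Equations (16)–(18).

## 2. Causal Estimates as Stratified Averages

We observe $N$ independent copies $(X_i,Z_i,Y_i)$ of the binary vector $(X,Z,Y)$. The parents $X$ and $Z$ are independent, with success probabilities $p_X,p_Z\in(0,1)$, and the probability table of $Y$ is arbitrary. We abbreviate $a_x=P(X=x)$ and $b_z=P(Z=z)$.

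Let $S$ be either $Z$ or a constant. The observations with $S=s$ form a *stratum*, which $X$ divides into two *cells*. The cell $(x,s)$ has size $K_{xs}$ and average outcome $\bar Y_{xs}$, and we set

$$\mu_{xs}=P(Y=1\mid X=x,S=s),\qquad \sigma_{xs}^2=\mu_{xs}(1-\mu_{xs}),\qquad \tau_s=\mu_{1s}-\mu_{0s}.$$

Both estimators have the form

$$A=\sum_s\frac{K_{0s}+K_{1s}}{N}\left(\bar Y_{1s}-\bar Y_{0s}\right). \tag{1}$$

Taking $S=Z$ gives $M$. Taking $S$ constant gives $R$, and in that case we drop the index $s$.

**Empty Cells.** Equation (1) needs a convention when a cell is empty, a case which Kuipers and Moffa leave unspecified. For the calculation we set $\bar Y_{xs}=\mu_{xs}$ in an empty cell, and *we read every fraction with denominator zero as zero*.

The choice has an exponentially small effect. Let $A'$ be any version of the estimator which lies in $[-1,1]$ and agrees with $A$ when all four values of $(X,Z)$ occur in the sample. For example, $A'$ might use $0$ for an empty average, or redraw the sample. Then $P(A\ne A')\le\varepsilon_N=\sum_{x,z}(1-a_xb_z)^N$. The second moments differ by at most $\varepsilon_N$ and the squared means by at most $4\varepsilon_N$, so

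$$\left|V[A]-V[A']\right|\le5\varepsilon_N. \tag{2}$$

The variance expansions and the threshold in Section 3 therefore hold for every such version.

**The Variance.** Condition on all the pairs $(X_i,S_i)$. The cell averages are then independent, with means $\mu_{xs}$ and variances $\sigma_{xs}^2/K_{xs}$. In particular the conditional mean of $A$ is $\frac1N\sum_i\tau_{S_i}$, an average of independent copies of $\tau_S$. The law of total variance gives

$$N\,V[A]=V[\tau_S]+\sum_{x,s}\frac{\sigma_{xs}^2}{N}\,E\left[\frac{(K_{0s}+K_{1s})^2}{K_{xs}}\right]. \tag{3}$$

### 2.1 Raw Conditionals

Write $E_n$ for expectation over a sample of size $n$. For a cell with probability $p$ and size $K$, put $\bar p=1-p$ and

$$h_n(p)=E_n\left[\frac1K\right]=\sum_{k=1}^n\binom nk\frac{p^k\bar p^{\,n-k}}{k}.$$

When $S$ is constant, the single stratum has size $N$ and $V[\tau_S]=0$. Equation (3) then reads

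$$V[R]=\sigma_1^2\,h_N(p_X)+\sigma_0^2\,h_N(1-p_X). \tag{4}$$

### 2.2 Marginalisation

Let the other cell in the same stratum have probability $r$ and size $L$. For any function $f$ we have the counting identity

$$E_n\left[L\,f(K,L)\right]=nr\,E_{n-1}\left[f(K,L+1)\right]. \tag{5}$$

To see this, write the factor $L$ as a sum of $n$ indicators. Each equals one with probability $r$, and given that it does, the other observations form an ordinary sample of size $n-1$.

Now $(K+L)^2/K=K+L(2K+L)/K$, including when $K=0$. Two applications of Equation (5) give

$$\begin{aligned}
w_N(p,r):=\frac1N E_N\left[\frac{(K+L)^2}{K}\right]
&=p+r\,E_{N-1}\left[\frac{2K+1+L}{K}\right]\\
&=p+2r\left(1-\bar p^{\,N-1}\right)+r\,h_{N-1}(p)+r^2(N-1)\,h_{N-2}(p),
\end{aligned} \tag{6}$$

where the last term is absent if $N=1$. With $S=Z$, Equation (3) becomes

$$N\,V[M]=p_Z(1-p_Z)(\tau_1-\tau_0)^2+\sum_{x,z}\sigma_{xz}^2\,w_N\big(a_xb_z,\,(1-a_x)b_z\big). \tag{7}$$

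Under our convention, Equations (4) and (7) are exact for every $N$. They are the formulae of Kuipers and Moffa, except that theirs for $M$ omits the exponentially small terms $\bar p^{\,N-1}$ due to empty cells. Appendix A translates between the two notations.

### 2.3 Numerical Check

Take $N=100$, $p_X=\frac13$, $p_Z=\frac23$ and $(\mu_{00},\mu_{01},\mu_{10},\mu_{11})=(\frac16,\frac12,\frac13,\frac56)$. Equations (4) and (7) give standard deviations of about $0.1019$ and $0.0924$. The simulated values reported by Kuipers and Moffa (2022) are $0.101929$ and $0.0924014$.

## 3. Asymptotic Behaviour

**A Geometric Series.** We use Equation (5) once more, now with $L=n-K$, $r=\bar p$ and $f=1/K$. It says that $nh_n-(1-\bar p^{\,n})=n\bar p\,h_{n-1}$, that is,

$$h_n=\bar p\,h_{n-1}+\frac{1-\bar p^{\,n}}{n}. \tag{8}$$

Iterating from $h_0=0$ gives

$$n\,h_{n-1}(p)=\sum_{j=1}^{n-1}\frac{n}{n-j}\left(\bar p^{\,j-1}-\bar p^{\,n-1}\right). \tag{9}$$

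The subtracted terms total at most $n^2\bar p^{\,n-1}$. For the others, $(j+1)(n-j)\ge n$ implies

$$0\le\frac{n}{n-j}-\left(1+\frac jn\right)=\frac{j^2}{n(n-j)}\le\frac{j^2(j+1)}{n^2}.$$

Since $\sum_j j^2(j+1)\bar p^{\,j-1}$ converges, replacing $n/(n-j)$ by $1+j/n$ costs $O(n^{-2})$. Extending the sum to infinity then adds an exponentially small tail. Hence

$$n\,h_{n-1}(p)=\sum_{j\ge1}\left(1+\frac jn\right)\bar p^{\,j-1}+O(n^{-2})=\frac1p+\frac1{np^2}+O(n^{-2}). \tag{10}$$

**The Two Variances.** We insert Equation (10), for $n=N$ and $n=N-1$, into Equation (6). Writing $e=p/(p+r)$ for the probability of the cell within its stratum, we obtain

$$\begin{aligned}
w_N(p,r)&=p+2r+\frac{r^2}{p}+\frac1N\left(\frac rp+\frac{r^2}{p^2}\right)+O(N^{-2})\\
&=\frac{p+r}{e}+\frac{1-e}{Ne^2}+O(N^{-2}).
\end{aligned} \tag{11}$$

For both of our estimators $e=a_x$, because $X$ and $Z$ are independent. Equation (3) therefore gives

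$$N\,V[R]=\sum_x\left[\frac{\sigma_x^2}{a_x}+\frac{1-a_x}{Na_x^2}\,\sigma_x^2\right]+O(N^{-2}) \tag{12}$$

and

$$N\,V[M]=V[\tau_Z]+\sum_x\left[\frac{b_0\sigma_{x0}^2+b_1\sigma_{x1}^2}{a_x}+\frac{1-a_x}{Na_x^2}\left(\sigma_{x0}^2+\sigma_{x1}^2\right)\right]+O(N^{-2}). \tag{13}$$

Every $\sigma^2$ is at most $\frac14$, so the implied constants depend only on $p_X$ and $p_Z$.

**The Crossover.** Following Kuipers and Moffa, we measure the strength of the edge $Z\to Y$ by a parameter $C$, with

$$\mu_{x0}=q_x-C,\qquad \mu_{x1}=q_x+C,\qquad\text{so that}\qquad \mu_x=q_x+(2p_Z-1)C. \tag{14}$$

Here $q_0,q_1\in(0,1)$ are fixed. The value of $C$ may depend on $N$ in any way that keeps the probabilities in $[0,1]$. Substituting Equation (14) into Equations (12) and (13) gives the two expansions in their paper.

In this model $V[\tau_Z]=0$. The law of total variance for $Y$ given $X=x$ also shows that

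$$\sigma_x^2=b_0\sigma_{x0}^2+b_1\sigma_{x1}^2+4p_Z(1-p_Z)C^2.$$

Define the positive constants

$$\alpha=\sum_x\frac{1-a_x}{a_x^2}\,q_x(1-q_x),\qquad \beta=\frac{4p_Z(1-p_Z)}{p_X(1-p_X)}.$$

Subtracting Equation (12) from Equation (13) leaves

$$N\left(V[M]-V[R]\right)=\frac1N\sum_x\frac{1-a_x}{a_x^2}\left(\sigma_{x0}^2+\sigma_{x1}^2-\sigma_x^2\right)-\beta C^2+O(N^{-2}). \tag{15}$$

Each of the three variances in the sum is within $|C|$ of $q_x(1-q_x)$, since $t(1-t)$ is 1-Lipschitz on $[0,1]$. Thus

$$N\left(V[M]-V[R]\right)=\frac{\alpha}{N}-\beta C^2+O\left(\frac{|C|}{N}+\frac1{N^2}\right). \tag{16}$$

For $C=O(N^{-1/2})$ the remainder is $O(N^{-3/2})$, as in the original result. The main terms balance when $|C|$ equals

$$C^*=\sqrt{\frac{\alpha}{\beta N}}=\left\{\frac{1}{4Np_Z(1-p_Z)}\left[\frac{q_1(1-q_1)(1-p_X)^2}{p_X}+\frac{q_0(1-q_0)\,p_X^2}{1-p_X}\right]\right\}^{1/2}. \tag{17}$$

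Because $1/N=O(C^*)$, the right side of Equation (16) factorises as

$$\beta\left(C^*+|C|\right)\left(C^*-|C|+O(N^{-1})\right).$$

There is therefore a constant $\kappa$, depending only on $p_X,p_Z,q_0,q_1$, such that for all $N$ and all admissible $C$

$$\boxed{\begin{aligned}
V[M]&<V[R]\quad\text{if }\ |C|>C^*+\kappa/N,\\
V[M]&>V[R]\quad\text{if }\ |C|<C^*-\kappa/N.
\end{aligned}} \tag{18}$$

In particular, if $|C|=\lambda C^*$ with $\lambda$ fixed, then for large $N$ marginalisation is the more precise when $\lambda>1$ and raw conditioning when $\lambda<1$. Equation (18) also covers fixed $C$: marginalisation is eventually better if $C\neq0$ and worse if $C=0$. This completes the proof. ∎

**The Width of the Margin.** In general the order $1/N$ in Equation (18) cannot be improved. We have

$$\sigma_{x0}^2+\sigma_{x1}^2-\sigma_x^2=q_x(1-q_x)+(2q_x-1)(2p_Z-1)C+O(C^2).$$

At $C=C^*+t/N$ with $t$ fixed, Equation (15) therefore equals $(\gamma-2\beta t)C^*/N+O(N^{-2})$, where $\gamma=(2p_Z-1)\sum_x(2q_x-1)(1-a_x)/a_x^2$. When $\gamma\ne0$, the change of sign is asymptotically displaced from $C^*$ by $\gamma/(2\beta N)$.

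## 4. Implications for Larger DAGs

Equations (3), (6) and (11) used neither the number of strata nor the independence of $X$ and $S$. For binary $X$ and $Y$ in any DAG, we may therefore let $S$ be the joint state of any adjustment set with finitely many states, provided every cell has positive probability. Equations (3) and (6) remain exact. With $e_{xs}=P(X=x\mid S=s)$, Equation (11) gives

$$N\,V[A]=V[\tau_S]+\sum_{x,s}\frac{P(S=s)\,\sigma_{xs}^2}{e_{xs}}+\frac1N\sum_{x,s}\frac{(1-e_{xs})\,\sigma_{xs}^2}{e_{xs}^2}+O(N^{-2}). \tag{19}$$

The first two terms form the efficiency bound of Hahn (1998), which is the quantity that the graphical criteria compare. The third is the finite-sample cost of stratifying. For example, adjusting for a variable with $k$ states which is independent of $(X,Y)$ raises the variance by $(k-1)\alpha/N^2+O(N^{-3})$, where $\alpha$ is evaluated at $q_x=\mu_x$.

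## 5. Discussion

The reason for the crossover can be read from Equation (11). The leading contribution of a stratum is proportional to its probability $p+r$, but the next contribution does not depend on that probability. Each stratum thus carries a fixed cost, which $R$ pays once and $M$ pays twice. For a weak edge the extra stratum adds about $\alpha/N^2$ to the variance, while the variation explained by $Z$ removes about $\beta C^2/N$. The threshold $C^*$ is where the two are equal.

Kuipers and Moffa also compare $C^*$ with the edge strengths detectable by information criteria. That application rests on a separate likelihood calculation, which we have not revisited. Our expansions keep the cell probabilities fixed as $N$ grows. When expected cell sizes are small, the bound in Equation (2) is no longer negligible, and the treatment of empty cells becomes part of the choice of estimator.

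## References

W. G. Cochran. *Sampling Techniques*. Wiley, third edition, 1977.

B. Colnet, J. Josse, G. Varoquaux, and E. Scornet. Reweighting the RCT for generalization: finite sample error and variable selection. arXiv:2208.07614, 2022.

E. L. Grab and I. R. Savage. Tables of the expected value of 1/X for positive Bernoulli and Poisson variables. *Journal of the American Statistical Association*, 49:169–177, 1954.

J. Hahn. On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 66:315–331, 1998.

L. Henckel, E. Perković, and M. H. Maathuis. Graphical criteria for efficient total effect estimation via adjustment in causal linear models. *Journal of the Royal Statistical Society, Series B*, 84:579–599, 2022.

A. Kelley and S. Wager. Higher order asymptotics of regression adjustment estimators for causal inference. arXiv:2610.32023, 2026.

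J. Kuipers and G. Moffa. The variance of causal effect estimators for binary v-structures. *Journal of Causal Inference*, 10:90–105, 2022. arXiv:2004.09181.

J. Kuipers and G. Moffa. The covariance of causal effect estimators for binary v-structures. arXiv:2503.14242, 2025.

E. Marciniak and J. Wesołowski. Asymptotic Eulerian expansions for binomial and negative binomial reciprocals. *Proceedings of the American Mathematical Society*, 127:3329–3338, 1999.

L. W. Miratrix, J. S. Sekhon, and B. Yu. Adjusting treatment effect estimates by post-stratification in randomized experiments. *Journal of the Royal Statistical Society, Series B*, 75:369–396, 2013.

J. Pearl. Causal diagrams for empirical research. *Biometrika*, 82:669–688, 1995.

A. Rotnitzky and E. Smucler. Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *Journal of Machine Learning Research*, 21:1–86, 2020.

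N. Rutsch, S. Magliacane, and S. van der Pas. Finite sample-optimal adjustment sets in linear Gaussian causal models. arXiv:2506.12869, 2025.

F. F. Stephan. The expected value and variance of the reciprocal and other negative powers of a positive Bernoullian variate. *Annals of Mathematical Statistics*, 16:50–61, 1945.

M. Žnidarič. Asymptotic expansion for inverse moments of binomial and Poisson distributions. arXiv:math/0511226, 2005.

## Appendix A. The hypergeometric form of the variances

This appendix matches our formulae to those of Kuipers and Moffa (2022), using the equation numbers of their arXiv version. It is not needed for the proof.

From $\frac1{j+1}\binom n{j+1}=\frac n{(j+1)^2}\binom{n-1}j$ we have, term by term,

$$h_n(p)=np\,\bar p^{\,n-1}\sum_{j=0}^{n-1}\binom{n-1}{j}\frac{(p/\bar p)^j}{(j+1)^2}=np\,\bar p^{\,n-1}\;{}_3F_2\left(1,1,1-n;\,2,2;\,-\frac p{\bar p}\right).$$

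They write $p_{4x+2z+y}$ for $P(X=x,Z=z,Y=y)$. Then $(p_5+p_7)(p_4+p_6)=p_X^2\sigma_1^2$, and likewise for $X=0$, so our Equation (4) is their Equation (25).

For $M$, the cell $(1,1)$ has $p=p_6+p_7$, $r=p_2+p_3$, $p+r=p_Z$ and $p_6p_7=p^2\sigma_{11}^2$. The three terms containing $p_6p_7$ in their Equation (56) therefore add up to

$$\sigma_{11}^2\left[r\,h_{N-1}(p)+r^2(N-1)\,h_{N-2}(p)+p+2r\right]=\sigma_{11}^2\left[w_N(p,r)+2r\bar p^{\,N-1}\right].$$

The other three cells follow the same pattern, and their remaining term is $V[\tau_Z]$. Their expression thus exceeds Equation (7) by exactly

$$2\sum_{x,z}\sigma_{xz}^2\,(1-a_x)\,b_z\,(1-a_xb_z)^{N-1}.$$

Together with Equation (2), this proves both published formulae up to an exponentially small error, for every version of the estimators considered in Section 2.

Some such error is unavoidable for any rule that treats empty cells using the data alone. Let $N\ge4$, and compare the model $Y=0$ with the model $Y=X$. The published variances vanish in both. If they were exact, each estimator would almost surely equal the value it takes when all cells are occupied, namely $0$ in the first model and $1$ in the second. This is impossible, because any sample with $X_i=Y_i=0$ for all $i$ has positive probability under both.
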